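# Effective Scenarios in Wasserstein Distributionally Robust Optimization: Optimal Cost-Based Conditions and the Approximability of Scenario Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex Distributionally Robust Optimization (DRO) problems with a Wasserstein ambiguity set, $n$ scenarios, and $d$ decision variables. A set of scenarios is ineffective if forcing its probability to zero preserves the optimal value. Zhou and Bayraksan gave sufficient conditions that certify single scenarios as effective or ineffective, and showed that the ineffective ones they certify can be removed together. We strengthen both statements. First, we give $O(n^2)$-time conditions that apply to arbitrary sets and nonnegative transportation costs. We prove that they decide every case that can be decided from the scenario costs at an optimal solution. Second, given an optimal solution with rational polyhedral first-order data, we approximate the best possible removal. Let $\kappa$ be the least number of individually ineffective scenarios that must be kept to preserve the optimal value. A polynomial-time algorithm keeps at most $\big((1+\varepsilon)\kappa+20(d+1)/\varepsilon\big)\ln n$ of them, for any $\varepsilon\in(0,1]$. For fixed $d$ and $\varepsilon$, the ratio $(1+\varepsilon)\ln n$ is attainable, whereas the ratio $(1-\varepsilon)\ln n$ is NP-hard even for $d=1$. Under a strict triangle inequality, positive nominal probabilities, and a positive budget multiplier, we find an ineffective set within $d+1$ scenarios of the largest size.

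**Keywords:** Distributionally robust optimization, Wasserstein distance, effective scenarios, scenario reduction, approximation algorithms

## 1 Introduction

Distributionally Robust Optimization (DRO) protects a decision against every distribution in an ambiguity set. A widely used ambiguity set is a Wasserstein ball around a nominal distribution [6, 11], and we call the resulting problem DRO-W. We refer to [9] for a survey.

Once such a problem is solved, one may ask which scenarios its optimal value depends on. Rahimian, Bayraksan, and Homem-de-Mello [14] call a set of scenarios *effective* if excluding it from the support of the distributions lowers the optimal value, and *ineffective* otherwise. They analyzed the total variation distance and later treated multistage problems [15]. Ineffective scenarios have also been used for scenario reduction with Conditional Value-at-Risk objectives [2].

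The closest work to ours is that of Zhou and Bayraksan [22]. For metric transportation costs and positive nominal probabilities, their Theorems 1 and 2 give sufficient conditions for a single scenario of DRO-W to be effective or ineffective. The conditions use only the worst-case expected problem at an optimal decision and take $O(n^2\log n)$ time for $n$ scenarios. Their Theorem 2 also shows that the scenarios it certifies are jointly ineffective. Two gaps remain. Some scenarios are left undetermined, and the certified set carries no guarantee relative to the largest ineffective set. The second gap is not closed even by classifying every scenario, because individually ineffective scenarios need not be removable together.

This paper addresses both gaps. Theorem 1 gives $O(n^2)$-time conditions for arbitrary sets of scenarios, without the metric and positivity assumptions. It also proves that no test based on the worst-case expected problem alone can decide a further case. Theorems 2 and 3, which are our main results, concern the largest ineffective set. They assume that an optimal decision is given with rational polyhedral first-order data, as is available for two-stage linear programs. For a fixed number of decision variables and unless P = NP, they identify $\ln n$ as the exact threshold for approximating the number of individually ineffective scenarios that must be kept. Under a strict triangle inequality and two positivity conditions, the error drops to an additive $d+1$, where $d$ is the number of decision variables.

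Several related reduction problems have been studied. Scenario reduction for DRO is considered in [1], and subsets of scenarios that preserve optimality in robust optimization are considered in [5]. Tian and Zeng [20] use an integer program to minimize the number of new scenarios that preserve a worst-case value at a fixed decision. Qi and Yang [13] use Helly's theorem to bound the number of second-stage dual vertices needed to preserve the optimal value. It is also known that, under suitable conditions, a worst-case distribution needs at most one more atom than the nominal distribution [6]. That bound gives no reduction when the nominal distribution is supported on all scenarios.

Our main tool is a rounding procedure for fractional assignments. Its closest predecessors open logarithmically more facilities than an optimal solution of the nonmetric $k$-median problem [10, 3, 21]. In particular, Young [21] opens at most $(1+2\ln(n/k))k$ facilities for $n$ customers without increasing the cost. These methods control one linear inequality. Preserving the optimal value of DRO-W leads instead to $d+1$ linear *equations*, with coefficients of both signs. We combine the threshold sets of Kleinberg and Tardos [8] with the vertex-counting argument behind the Shapley–Folkman lemma [19]. The new step is to apply that argument repeatedly to mixtures of small, disjoint threshold sets.

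Section 2 fixes the setting, and Section 3 recalls the minimax description of ineffective sets. Section 4 states and proves the main results. Section 5 compares them with [22], and Section 6 concludes.

## 2 Setting, Basic Notation, and Background

### 2.1 Problem Class

Let $\Omega=\{1,\dots,n\}$, $n\ge2$, be the set of scenarios, and let $\mathcal X\subset\mathbb R^d$, $d\ge1$, be nonempty, convex, and compact. The cost functions $h_j$, $j\in\Omega$, are real-valued and convex on an open convex set containing $\mathcal X$. The nominal distribution is $\mathbf q$, with support $I=\{i:q_i>0\}$. The transportation costs satisfy $c_{ij}\ge0$ and $c_{ii}=0$, and the budget is $\rho\ge0$. We do not require symmetry or the triangle inequality, so Wasserstein distances of every finite order are covered.

A *plan* is a matrix $\gamma\in\mathbb R_+^{I\times\Omega}$ with row sums $q_i$. It induces the distribution $p^\gamma_j=\sum_i\gamma_{ij}$ and has transportation cost $c(\gamma)=\sum_{i,j}c_{ij}\gamma_{ij}$. With $\Gamma$ denoting the set of plans such that $c(\gamma)\le\rho$, DRO-W is

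$$
f^*=\min_{x\in\mathcal X}\Big\{f(x):=\max_{\gamma\in\Gamma}\sum_{j\in\Omega}p^\gamma_jh_j(x)\Big\}. \tag{1}
$$

Throughout, $x^*$ is a fixed optimal solution, $\bar h_j=h_j(x^*)$, and $\mathcal N$ is the normal cone of $\mathcal X$ at $x^*$.

### 2.2 Background on DRO-W

The *worst-case expected problem* is the inner linear program of (1) at $x^*$. We denote its set of optimal solutions by $\Gamma^*$. By linear programming duality,

$$
f^*=\min_{\lambda\ge0}\Big\{\rho\lambda+\sum_{i\in I}q_i\max_{j\in\Omega}(\bar h_j-\lambda c_{ij})\Big\}. \tag{2}
$$

Fix any minimizer $\lambda^*$ and, as in [22], let $\mathcal A_i=\arg\max_j(\bar h_j-\lambda^*c_{ij})$. A plan is *tight* if $\gamma_{ij}=0$ whenever $j\notin\mathcal A_i$. Set $\underline\rho=\rho$ if $\lambda^*>0$ and $\underline\rho=0$ otherwise. Complementary slackness gives

$$
\Gamma^*=\{\gamma\text{ tight}:\ \underline\rho\le c(\gamma)\le\rho\}. \tag{3}
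$$

Conversely, if the right-hand side of (3) is nonempty for some trial value of $\lambda^*\ge 0$, then that value is optimal in (2).

### 2.3 Background on Effective Scenarios

The *assessment problem* of $\mathcal F\subseteq\Omega$ is (1) with the additional constraint $p^\gamma(\mathcal F)=0$ in the inner problem. Its value is $-\infty$ if no plan in $\Gamma$ satisfies this constraint.

**Definition 1** ([14]). *The set $\mathcal F$ is* ineffective *if its assessment problem has optimal value $f^*$, and* effective *otherwise.*

Let $\Omega_E$ be the set of scenarios $j$ for which $\{j\}$ is effective. Subsets of ineffective sets are ineffective, so every ineffective set is disjoint from $\Omega_E$. We define the *excess* of an ineffective set $\mathcal F$, and its least possible value, by

$$
\operatorname{ex}(\mathcal F)=|\Omega\setminus(\Omega_E\cup\mathcal F)|,\qquad \kappa=\min\{\operatorname{ex}(\mathcal F):\mathcal F\text{ is ineffective}\}.
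$$

The excess counts the individually ineffective scenarios that are kept. The largest ineffective sets are exactly those with excess $\kappa$.

## 3 Ineffective Sets and Least Favorable Plans

We call $\gamma\in\Gamma^*$ *least favorable* if there are subgradients $g_j\in\partial h_j(x^*)$ with

$$
-\sum_{j\in\Omega}p^\gamma_jg_j\in\mathcal N. \tag{4}
$$

The difference between worst-case and least favorable distributions is discussed in [17]. The following proposition is a standard consequence of the minimax theorem, which we use only as a tool.

**Proposition 1.** *A set $\mathcal F$ is ineffective if and only if some least favorable plan $\gamma$ has $p^\gamma(\mathcal F)=0$. In particular, a least favorable plan exists.*

*Proof.* If no $\gamma\in\Gamma$ has $p^\gamma(\mathcal F)=0$, both statements fail. Otherwise, these plans form a nonempty compact convex set. The objective is continuous, convex in $x$, and linear in $\gamma$. By the minimax theorem [18], the value of the assessment problem is the maximum of $\min_{x\in\mathcal X}\sum_jp_j^\gamma h_j(x)$ over these plans, and the maximum is attained. For every $\gamma\in\Gamma$,

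$$
\min_{x\in\mathcal X}\sum_jp_j^\gamma h_j(x)\le\sum_jp_j^\gamma\bar h_j\le f^*.
$$

The second inequality is an equality exactly when $\gamma\in\Gamma^*$. The first is an equality exactly when (4) holds for some subgradients [16, Theorems 23.8 and 27.4]. The last claim is the case $\mathcal F=\varnothing$. □

Our algorithmic results require the following input.

**Assumption A1.** *The data $c,\mathbf q,\rho,\bar{\mathbf h}$ are rational. The sets $\partial h_j(x^*)$ and $\mathcal N$ are given as projections of explicitly described rational polyhedra.*

For example, suppose that $\mathcal X$ is a rational polytope, the costs come from a two-stage linear program with rational data, and $x^*$ is rational. Then $\partial h_j(x^*)$ is an affine image of the optimal dual face of the recourse problem, and A1 holds.

Under A1, the least favorable plans have a linear description of polynomial size. Suppose $\partial h_j(x^*)=\{g:\exists\pi,\ C_jg+D_j\pi\le e_j\}$. Then $\zeta_j\in p_j^\gamma\,\partial h_j(x^*)$ holds if and only if $C_j\zeta_j+D_j\pi\le p^\gamma_je_j$ for some $\pi$. This remains true when $p_j^\gamma=0$, because $\partial h_j(x^*)$ is nonempty and bounded. It suffices to add (3) and $-\sum_j\zeta_j\in\mathcal N$. Hence the effectiveness of any given set, and also the set $\Omega_E$, can be determined in polynomial time.

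## 4 Effective and Ineffective Sets in DRO-W

### 4.1 Categories with Respect to Tight Plans

Suppose $\mathcal A_i\not\subseteq\mathcal F$ for all $i\in I$. We then define

$$
L(\mathcal F)=\sum_{i\in I}q_i\min_{j\in\mathcal A_i\setminus\mathcal F}c_{ij},\qquad U(\mathcal F)=\sum_{i\in I}q_i\max_{j\in\mathcal A_i\setminus\mathcal F}c_{ij}.
$$

Let $c_i^-$ and $c_i^+$ be the smallest and largest values of $c_{ij}$ over $j\in\mathcal A_i$. We use the following categories.

- A set $\mathcal F$ is *avoidable* if $\mathcal A_i\not\subseteq\mathcal F$ for all $i\in I$, $L(\mathcal F)\le\rho$, and $U(\mathcal F)\ge\underline\rho$.
- A pair $(i,j)$ with $i\in I$ and $j\in\mathcal A_i$ is *usable* if (a) $c_{ij}=c_i^-$ or $L(\varnothing)<\rho$, and (b) $c_{ij}=c_i^+$ or $U(\varnothing)>\underline\rho$.
- $\Omega_0$ is the set of scenarios $j$ for which no pair $(i,j)$ is usable.

### 4.2 Main Results

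We state the three theorems here and prove them in Section 4.5.

**Theorem 1** (Optimal cost-based conditions). *Consider DRO-W (1) and a set $\mathcal F\subseteq\Omega$.*

*(i) If $\mathcal F$ is not avoidable, then it is effective.*

*(ii) If $\mathcal F\subseteq\Omega_0$, then it is ineffective.*

*(iii) If neither (i) nor (ii) applies, there are two DRO-W problems with the given $c,\mathbf q,\rho$, with $\mathcal X=[-1,1]$, and with convex quadratic costs, such that $\mathcal F$ is effective in one and ineffective in the other. Each has a unique optimal solution, at which the scenario costs equal $\bar{\mathbf h}$.*

*(iv) If $f$ is differentiable at $x^*$, then $\mathcal F$ is ineffective if and only if it is avoidable.*

*Given $\bar{\mathbf h}$ and $\lambda^*$, avoidability and inclusion in $\Omega_0$ can be checked in $O(n^2)$ arithmetic operations, either for one set or for all $n$ singletons together.*

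We say that $c$ satisfies the *strict triangle inequality* if $c_{il}<c_{ij}+c_{jl}$ whenever $j\notin\{i,l\}$. This holds for the total variation cost, where $c_{ij}=1$ for $i\ne j$. It also holds for Euclidean distances between distinct points of which no three are collinear.

**Theorem 2** (Approximately optimal removal). *Suppose A1 holds, and let $\varepsilon\in(0,1]$ be rational. Each of the following can be computed by a deterministic polynomial-time algorithm:*

*(i) an ineffective set $\mathcal F$ with*
$$
\operatorname{ex}(\mathcal F)\le\Big((1+\varepsilon)\kappa+\frac{20(d+1)}{\varepsilon}\Big)\ln n;
$$

*(ii) if $d$ and $\varepsilon$ are fixed and $n\ge3$, an ineffective set $\mathcal F$ with $\operatorname{ex}(\mathcal F)\le(1+\varepsilon)\kappa\ln n$;*

*(iii) if $\mathbf q>0$, $\lambda^*>0$, and $c$ satisfies the strict triangle inequality, an ineffective set $\mathcal F$ with $\operatorname{ex}(\mathcal F)\le\kappa+d+1$.*

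**Theorem 3** (Limits on removal). *The following hold even under A1 with $\mathcal X=[-1,1]$, affine cost functions, a metric $c$, $\mathbf q>0$, and $\lambda^*>0$.*

*(i) Unless P = NP, for no fixed $\varepsilon\in(0,1)$ does a polynomial-time algorithm find an ineffective set with $\operatorname{ex}(\mathcal F)\le(1-\varepsilon)\kappa\ln n$ on all instances with $n$ sufficiently large.*

*(ii) Finding a largest ineffective set is NP-hard for the total variation cost and uniform $\mathbf q$.*

Thus the leading constant in Theorem 2(i)–(ii) cannot be lowered, and the additive term in Theorem 2(iii) cannot be removed, unless P = NP.

### 4.3 Results for Worst-Case Plans

**Lemma 1.** *(a) A set $\mathcal F$ is avoidable if and only if some $\gamma\in\Gamma^*$ has $p^\gamma(\mathcal F)=0$. (b) A scenario $j$ belongs to $\Omega_0$ if and only if $p_j^\gamma=0$ for all $\gamma\in\Gamma^*$.*

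*Proof.* (a) Tight plans with $p^\gamma(\mathcal F)=0$ exist exactly when $\mathcal A_i\not\subseteq\mathcal F$ for all $i\in I$. They form a convex set, and their transportation costs fill the interval $[L(\mathcal F),U(\mathcal F)]$. By (3), one of them lies in $\Gamma^*$ exactly when this interval meets $[\underline\rho,\rho]$.

(b) Let $j\in\mathcal A_i$ and $0<\tau\le q_i$. The transportation costs of the tight plans with $\gamma_{ij}\ge\tau$ fill the interval

$$
\big[L(\varnothing)+\tau(c_{ij}-c_i^-),\ U(\varnothing)-\tau(c_i^+-c_{ij})\big].
$$

Since $\Gamma^*\neq\varnothing$, we have $L(\varnothing)\le\rho$ and $U(\varnothing)\ge\underline\rho$. The interval therefore meets $[\underline\rho,\rho]$ for some $\tau>0$ if and only if $(i,j)$ is usable. □

### 4.4 Results on Rounding with Exact Linear Equations

This section does not depend on DRO. Let $z$ be a rational *stochastic* matrix, that is, a nonnegative matrix with row sums one. Its row set $I$ has at most $n$ elements, where $n\ge2$. Put

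$$
K=\sum_j\max_{i\in I}z_{ij}.
$$

We write $w\ll z$ if $w\ge0$ and $w_{ij}=0$ whenever $z_{ij}=0$. We also use this notation for matrices $w$ defined on a subset of the rows.

**Proposition 2.** *Let $v_{ij}\in\mathbb Q^k$, $k\ge1$, and let $\varepsilon\in(0,1]$ be rational. In polynomial time, one can find a stochastic matrix $z'\ll z$ such that $\sum_{i,j}z'_{ij}v_{ij}=\sum_{i,j}z_{ij}v_{ij}$ and $z'$ has at most*
$$
\big((1+\varepsilon)K+19k/\varepsilon\big)\ln n
$$
*nonzero columns.*

The proof needs two lemmas. In both, the vectors $u_{ij}\in\mathbb Q^k$ are *centered*, meaning that $\sum_jz_{ij}u_{ij}=0$ for every row $i$ under consideration. A *star* $\sigma=(j,R)$ consists of a column $j$ and a nonempty set of rows $R\subseteq\{i:z_{ij}>0\}$. Its size is $|\sigma|=|R|$, and we put $u(\sigma)=\sum_{i\in R}u_{ij}$. A *bundle* is a finite family of stars with positive weights $a_\sigma$ that sum to one.

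We repeatedly use the fact that a vertex of a polyhedron $\{a\ge0:Ma=b\}$ has at most as many positive entries as $M$ has rows.

**Lemma 2.** *Let $G$ be a nonempty set of rows and $s\ge1$ an integer. In polynomial time, one can find a bundle of stars, each of size at most $s$ and with rows in $G$, such that*
$$
\sum_\sigma a_\sigma u(\sigma)=0\qquad\text{and}\qquad\sum_\sigma a_\sigma|\sigma|\ge\Big(\frac K{|G|}+\frac1s\Big)^{-1}.
$$

*Proof.* Fix a column $j$, and let $0=\theta_0<\theta_1<\dots<\theta_r$ be the elements of $\{0\}\cup\{z_{ij}:i\in G\}$. For $l=1,\dots,r$, split $R_l=\{i\in G:z_{ij}\ge\theta_l\}$ into $\lceil|R_l|/s\rceil$ nonempty parts of size at most $s$. Each part defines a star with column $j$, to which we give the weight $\theta_l-\theta_{l-1}$. Do this for every column.

The stars with column $j$ that contain row $i$ have total weight $z_{ij}$. Hence the weighted sum of the vectors $u(\sigma)$ is $\sum_{i\in G}\sum_jz_{ij}u_{ij}=0$, and the weighted sum of the sizes is $|G|$. Since $\lceil|R_l|/s\rceil\le1+|R_l|/s$, the total weight is at most $K+|G|/s$. Dividing by the total weight gives the bundle. □

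The next lemma completely assigns half of the rows while keeping the equations exact. From now on, $\delta=\varepsilon/9$.

**Lemma 3.** *Let $H$ be a set of $m\ge k/\delta$ rows. In polynomial time, one can find a matrix $w\ll z$ on the rows $H$ such that:*

*(i) all row sums are at most one, and at least $m/2$ of them equal one;*

*(ii) $\sum_{i,j}w_{ij}u_{ij}=0$;*

*(iii) $w$ has at most $(1+\varepsilon)K\ln2+13k/\varepsilon$ nonzero columns.*

*Proof.* Let $s=\lfloor\delta m/k\rfloor\ge1$, so that $ks\le\delta m$ and $s\ge\delta m/(2k)$. We add one bundle at a time. After $t$ steps we hold $t$ bundles, whose stars have rows in $H$ and size at most $s$, with the following properties:

(a) stars in different bundles have no row in common;

(b) $\sum_\sigma a_\sigma u(\sigma)=0$, where the sum is over all bundles;

(c) there are at most $t+k$ stars in total.

These hold trivially for $t=0$. Define

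$$
r_t=m-\sum_\sigma a_\sigma|\sigma|,\qquad \eta_t=r_t-\delta m,
$$

and let $G_t$ be the set of rows of $H$ that lie in no current star. The weights sum to $t$, so (c) gives $\sum_\sigma(1-a_\sigma)\le k$. Therefore

$$
|G_t|\ge m-\sum_\sigma|\sigma|=r_t-\sum_\sigma(1-a_\sigma)|\sigma|\ge r_t-ks\ge\eta_t. \tag{5}
$$

We stop if $r_t\le(\frac12-\delta)m$. Otherwise $\eta_t>(\frac12-2\delta)m>0$, so $G_t\neq\varnothing$, and we add the bundle that Lemma 2 provides for $G_t$. Properties (a) and (b) are preserved.

We then reoptimize all weights. Specifically, we maximize $\sum_\sigma a_\sigma|\sigma|$ over nonnegative weights on the current stars, subject to the $k$ equations in (b) and to the $t+1$ equations stating that each bundle has total weight one. We take an optimal vertex and discard the stars of weight zero. This restores (c) and preserves (a) and (b). The weights before reoptimization are feasible, so Lemma 2 and (5) give

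$$
\eta_t-\eta_{t+1}\ge\Big(\frac K{\eta_t}+\frac1s\Big)^{-1}. \tag{6}
$$

By (a), the procedure stops after $T\le m$ steps, and $T\ge1$ because $r_0=m$. For $t\le T-2$, we have $\eta_t>\eta_{t+1}>0$, and (6) yields

$$
1\le K\,\frac{\eta_t-\eta_{t+1}}{\eta_t}+\frac{\eta_t-\eta_{t+1}}s\le K\ln\frac{\eta_t}{\eta_{t+1}}+\frac{\eta_t-\eta_{t+1}}s.
$$

Summing over $t$, and using $\eta_0=(1-\delta)m$ and $\eta_{T-1}>(\frac12-2\delta)m$, we obtain

$$
T-1\le K\ln\frac{2(1-\delta)}{1-4\delta}+\frac{(\frac12+\delta)m}{s}\le K\ln2+K\ln\frac{1-\delta}{1-4\delta}+\frac k\delta+2k.
$$

Since $\delta\le1/9$, we have $\ln\frac{1-\delta}{1-4\delta}\le\frac{3\delta}{1-4\delta}\le\frac{3\varepsilon}5\le\varepsilon\ln2$. Also, $k/\delta+3k+1\le13k/\varepsilon$. The final number of stars is thus at most

$$
T+k\le(1+\varepsilon)K\ln2+13k/\varepsilon.
$$

Let $w_{ij}$ be the total weight of the final stars with column $j$ that contain $i$. Then $w\ll z$, part (iii) holds, and part (ii) follows from (b). By (a), all row sums are at most one. By (c), at most $k$ bundles have more than one star, and each of them contributes at most $s$ to $\sum_\sigma a_\sigma|\sigma|$. The bundles with a single star therefore contain at least $m-r_T-ks\ge m/2$ rows. These rows have sum one, which proves (i).

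Finally, the coefficients of every linear program above are zeros, ones, sizes of stars, and entries of sums of the input vectors. They do not involve earlier weights, so the running time is polynomial. □

*Proof of Proposition 2.* Subtracting $\sum_lz_{il}v_{il}$ from every vector in row $i$, we may assume that the $v_{ij}$ are centered. We then need $\sum_{i,j}z'_{ij}v_{ij}=0$. For a set of columns $S$ and a set of rows $H$, let $P(S,H)$ be the polytope of matrices $w\ll z$ that vanish outside the columns $S$ and satisfy

$$
\sum_{i,j}w_{ij}v_{ij}=0,\qquad\sum_jw_{ij}\le1\ \ (i\in H),\qquad\sum_jw_{ij}=1\ \ (i\notin H).
$$

We maintain a pair with $P(S,H)\ne\varnothing$, starting from $S=\varnothing$ and $H=I$. Each round begins by computing a vertex $w$ of $P(S,H)$. We set $\mu_i=1-\sum_jw_{ij}$ and, for $i\in H$, $u_{ij}=\mu_iv_{ij}$. These vectors are centered.

If $|H|\ge k/\delta$, Lemma 3 gives a matrix $w'$, which we extend by zero outside $H$. Add its nonzero columns to $S$, and delete from $H$ the rows in which $w'$ sums to one. The matrix with entries $w_{ij}+\mu_iw'_{ij}$ lies in the new polytope, and $|H|$ has been at least halved.

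If $|H|<k/\delta$, consider the polytope of stochastic matrices $w'\ll z$ on the rows $H$ with $\sum_{i,j}w'_{ij}u_{ij}=0$. It contains the restriction of $z$. A vertex $w'$ has at most $|H|+k\le10k/\varepsilon$ positive entries. We extend it by zero and output $z'_{ij}=w_{ij}+\mu_iw'_{ij}$. This matrix is stochastic and satisfies $z'\ll z$ and the required equations.

If there are $\ell\ge1$ halving rounds, then $n/2^{\ell-1}\ge k/\delta\ge9$, so $\ell+1\le\log_2n$. The last inequality also holds for $\ell=0$. Each of the $\ell+1$ rounds adds at most $(1+\varepsilon)K\ln2+13k/\varepsilon$ columns, and $13/\ln2<19$. This proves the bound. Each round starts from a vertex of a polytope defined by the original data, so encoding lengths do not accumulate over the rounds. □

### 4.5 Proof of Main Results

*Proof of Theorem 1.* (i) By Lemma 1(a), every plan in $\Gamma^*$ gives $\mathcal F$ positive probability. Proposition 1 shows that $\mathcal F$ is effective.

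(ii) A least favorable plan exists and lies in $\Gamma^*$. By Lemma 1(b), it gives $\mathcal F$ zero probability, so Proposition 1 applies.

(iv) Let $\gamma\in\Gamma^*$ and $g_j\in\partial h_j(x^*)$. For all $x$ near $x^*$,

$$
f(x)\ge\sum_jp_j^\gamma h_j(x)\ge f(x^*)+\Big(\sum_jp_j^\gamma g_j\Big)^{\!\top}(x-x^*).
$$

Hence $\sum_jp_j^\gamma g_j=\nabla f(x^*)$, and $-\nabla f(x^*)\in\mathcal N$ by optimality. Every plan in $\Gamma^*$ is therefore least favorable. The claim follows from Proposition 1 and Lemma 1(a).

(iii) In the first problem, take the costs $\bar h_j+x^2$. The objective is $f^*+x^2$, whose unique minimizer is $0$. The set $\mathcal F$ is avoidable, so it is ineffective by (iv).

For the second problem, Lemma 1(b) provides $\gamma\in\Gamma^*$ with $\theta:=p^\gamma(\mathcal F)>0$. Take the costs

$$
\bar h_j+x^2+x\,(\mathbf 1_{\mathcal F}(j)-\theta).
$$

The plan $\gamma$ shows that the objective is at least $f^*+x^2$. The objective equals $f^*$ at $0$, so $0$ is again the unique minimizer. At $x=\theta/2$, every plan in $\Gamma$ that gives $\mathcal F$ zero probability has expected cost at most $f^*+\theta^2/4-\theta^2/2<f^*$. Thus $\mathcal F$ is effective.

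It remains to count operations. The sets $\mathcal A_i$ and $\Omega_0$, and the values $L(\mathcal F)$ and $U(\mathcal F)$ for one set, are found by scanning the matrix $c$ a constant number of times. For singletons, we store for each $i$ the two nearest and the two farthest elements of $\mathcal A_i$. Each singleton is then checked in $O(n)$ operations. □

*Proof of Theorem 2.* Compute $\Omega_E$ as in Section 3, and solve the linear program

$$
\min\Big\{\sum_{j\notin\Omega_E}y_j:\ \gamma\text{ is least favorable},\ \ \gamma_{ij}\le q_iy_j\ \ (i\in I,\ j\notin\Omega_E)\Big\}. \tag{7}
$$

Its value is at most $\kappa$. Indeed, for a largest ineffective set, Proposition 1 gives a least favorable plan that avoids it, and we can take $y$ to be the indicator of the remaining scenarios.

Let $(\gamma,y)$ solve (7). For $p_j^\gamma>0$, let $g_j=\zeta_j/p_j^\gamma$ be the associated subgradients, and choose the other $g_j\in\partial h_j(x^*)$ arbitrarily. Define

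$$
z_{ij}=\gamma_{ij}/q_i,\qquad v_{ij}=q_i\,(g_j,c_{ij})\in\mathbb Q^{d+1}.
$$

Let $Z$ be the polytope of stochastic matrices $z'\ll z$ with $\sum_{i,j} z'_{ij}v_{ij}=\sum_{i,j} z_{ij}v_{ij}$. For $z'\in Z$, the plan $\gamma'_{ij}=q_iz'_{ij}$ is tight. It also has the same transportation cost and the same vector $\sum_jp_jg_j$ as $\gamma$. By (3) and (4), it is least favorable. Consequently, the zero columns of $z'$ form an ineffective set, whose excess is the number of nonzero columns of $z'$ outside $\Omega_E$.

(i) Merge the columns in $\Omega_E$ into a single column $0$ by setting

$$
z_{i0}=\sum_{j\in\Omega_E}z_{ij},\qquad v_{i0}=\frac1{z_{i0}}\sum_{j\in\Omega_E}z_{ij}v_{ij},
$$

with $v_{i0}=0$ if $z_{i0}=0$. The merged matrix has $K\le1+\sum_{j\notin\Omega_E}y_j\le\kappa+1$. Apply Proposition 2 with $k=d+1$. Then distribute each positive entry $z'_{i0}$ over $j\in\Omega_E$ in the proportions $z_{ij}/z_{i0}$. The result lies in $Z$ and has at most

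$$
\big((1+\varepsilon)(\kappa+1)+19(d+1)/\varepsilon\big)\ln n
$$

nonzero columns outside $\Omega_E$. The bound follows because $1+\varepsilon\le2\le(d+1)/\varepsilon$.

(ii) For every $S\subseteq\Omega\setminus\Omega_E$ with $|S|\le80(d+1)/\varepsilon^2$, test whether $\Omega\setminus(\Omega_E\cup S)$ is ineffective. There are polynomially many such tests. If one succeeds, a smallest successful $S$ gives excess $\kappa$. Otherwise $40(d+1)/\varepsilon\le\varepsilon\kappa/2$, and part (i) with $\varepsilon/2$ gives the claim.

(iii) Let $j\notin\Omega_E$. Since $q_j>0$, Theorem 1(i) implies $\mathcal A_j\ne\{j\}$. Hence some $l\neq j$ satisfies $\bar h_l-\lambda^*c_{jl}\ge\bar h_j$. For every $i\ne j$, the strict triangle inequality and $\lambda^*>0$ give

$$
\bar h_l-\lambda^*c_{il}>\bar h_l-\lambda^*c_{jl}-\lambda^*c_{ij}\ge\bar h_j-\lambda^*c_{ij},
$$

so $j\notin\mathcal A_i$. Thus only the diagonal entry of column $j$ can be positive.

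Let $z'$ be a vertex of $Z$ that minimizes $\sum_{j\notin\Omega_E}z'_{jj}$. This sum is at most $\sum_{j\notin\Omega_E}z_{jj}\le\kappa$, so at most $\kappa$ of its terms equal one. The vertex has at most $n+d+1$ positive entries, and each of the $n$ rows contains at least one. Therefore at most $d+1$ rows contain a fractional entry. It follows that at most $\kappa+d+1$ columns outside $\Omega_E$ are nonzero. □

*Proof of Theorem 3.* (i) We use the following result of Dinur and Steurer [4, Corollary 1.5], which builds on [12]. For every $\alpha>0$, it is NP-hard to approximate Set Cover within $(1-\alpha)\ln N$, where $N$ is the size of the instance.

Consider a feasible instance of size $N$ with ground set $V$, and let $\mathcal B$ contain two copies of each of its sets. Put $\Omega=V\cup\mathcal B\cup\{o\}$, so that $n\le4N$. The cost functions are constant, with values $-1$ on $V$, $1$ on $\mathcal B$, and $2$ at $o$.

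The transportation cost is $1$ between an element and a set containing it, and $1$ between a set and $o$. It is $2$ between all other distinct scenarios. This is a metric. The nominal probabilities are proportional to $|\mathcal B|+1$ on each element and to $1$ on every other scenario. Finally, $\rho=q(V)+q(\mathcal B)$.

For $\lambda^*=1$, we obtain

$$
\mathcal A_a=\{B\in\mathcal B:a\in B\}\cup\{o\}\ \ (a\in V),\qquad\mathcal A_B=\{B,o\}\ \ (B\in\mathcal B),\qquad\mathcal A_o=\{o\}.
$$

Here $L(\varnothing)=q(V)\le\rho\le2q(V)+q(\mathcal B)=U(\varnothing)$, so $\lambda^*=1$ is optimal. The function $f$ is constant, so the ineffective sets are the avoidable ones by Theorem 1(iv).

No avoidable set contains $o$. If $o\notin\mathcal F$, then $U(\mathcal F)=U(\varnothing)\ge\rho$ and

$$
L(\mathcal F)=q(V)+q(V_{\mathcal F})+q(\mathcal B\cap\mathcal F),
$$

where $V_{\mathcal F}$ is the set of elements not covered by $\mathcal B\setminus\mathcal F$. Every element has nominal probability greater than $q(\mathcal B)$. Hence $\mathcal F$ is ineffective if and only if $o\notin\mathcal F$ and $\mathcal B\setminus\mathcal F$ covers $V$.

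Because the sets were duplicated, $\Omega_E=\{o\}$. Thus $\kappa$ is the minimum size of a cover, and every ineffective $\mathcal F$ yields a cover of size at most $\operatorname{ex}(\mathcal F)$. For large $N$, we have $(1-\varepsilon)\ln(4N)\le(1-\varepsilon/2)\ln N$, and instances with bounded $n$ can be solved exactly. The claim follows.

(ii) Given integers $b_1,\dots,b_N,\beta$ and $1\le r<N$, it is NP-complete to decide whether $r$ of the $b_j$ sum to $\beta$. This follows from Subset Sum [7] by padding with zeros. We may assume that

$$
Q=\Big\{z\in[0,1]^N:\ \sum_jz_j=r,\ \sum_jb_jz_j=\beta\Big\}
$$

is nonempty, since otherwise the answer is no. Take scenarios $0,1,\dots,N$ with uniform $\mathbf q$, the total variation cost, and $\rho=(N-r)/(N+1)$. Let

$$
h_0(x)=1-\frac{\beta x}{N-r+1},\qquad h_j(x)=b_jx\quad(j\ge1).
$$

At $x=0$, the multiplier $\lambda^*=1$ gives $\mathcal A_0=\{0\}$ and $\mathcal A_j=\{j,0\}$. Write $z_j=\gamma_{jj}/q_j$ for $j\ge1$. The tight plans of transportation cost $\rho$ correspond to the vectors $z\in[0,1]^N$ with $\sum_jz_j=r$. So $\lambda^*=1$ is optimal, and these are the worst-case plans at $x=0$.

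The expected cost under such a plan is affine in $x$, with slope $(\sum_jb_jz_j-\beta)/(N+1)$. Since $Q\ne\varnothing$, one of them has slope zero, and so $x^*=0$ is optimal. As $\mathcal N=\{0\}$, the least favorable plans correspond exactly to $Q$.

All these plans give scenario $0$ positive probability. Every $z\in Q$ has at least $r$ positive entries, with equality if and only if $z$ is binary. By Proposition 1, an ineffective set of size $N-r$ exists if and only if the answer is yes. □

### 4.6 Discussion

Theorem 1(iii) shows that the cases left by parts (i) and (ii) require information beyond the scenario costs. Under A1, they are settled by the linear system of Section 3. That step can be as hard as a general convex hull membership problem. To see this, take the total variation cost, $\rho=1$, $\mathcal X=[-1,1]^d$, and $h_j(x)=g_j^\top x$ with $g_1=0$. Then $x^*=0$ is optimal, and scenario $1$ is ineffective if and only if $0\in\operatorname{conv}\{g_2,\dots,g_n\}$.

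The sets produced by Theorem 2 preserve the optimal value exactly, and $x^*$ remains optimal after their removal. Like the conditions of [22], they are computed after the problem has been solved.

## 5 Comparison with the Earlier Conditions

The conditions in [22, Theorems 1 and 2] depend only on the data and the optimal solutions of the worst-case expected problem. The two problems in Theorem 1(iii) share this linear program, so no valid condition of that kind can decide a set in case (iii). Every conclusion of those two theorems therefore follows from Theorem 1(i)–(ii). The next example shows that the converse fails for a constant fraction of the scenarios, even for distances on a line.

**Example 1.** Place $n=3m$ equally likely scenarios at the points $10t$, $10t+1$, and $10t+2$, for $t=1,\dots,m$. Give them the constant costs $-1$, $1$, and $2$, respectively, and let $\rho=\frac13+\frac1{2m}$.

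For $\lambda^*=1$, the set $\mathcal A_i$ of a left or middle point consists of the middle and right points of its triple. A right point has $\mathcal A_i=\{i\}$. Thus $L(\varnothing)=\frac13<\rho<1=U(\varnothing)$, and $\lambda^*=1$ is the unique optimal multiplier.

A middle point $j$ has $L(\{j\})=\frac13+\frac2{3m}>\rho$, so it is effective by Theorem 1(i). It is not the unique destination of any scenario. The remaining conditions of [22, Theorem 1] would require $\rho<\frac1{3m}$ or $\rho-\frac13<\frac1{3m}$, and both fail. They leave all $n/3$ middle points undetermined, because they omit the cost of rerouting the mass that enters $j$ from other scenarios.

The gain in joint removal can be larger still.

**Example 2.** Take $n\ge5$ equally likely scenarios, the total variation cost, and $\rho=1-\frac3{2n}$. Let $d=1$, and let the cost functions be constant, with value $1$ for one scenario and $0$ for the others.

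Then $\lambda^*=1$ and $\Omega_0=\varnothing$, so [22, Theorem 2] certifies no scenario as ineffective. A set $\mathcal F$ of zero-cost scenarios has $L(\mathcal F)=|\mathcal F|/n$ and $U(\mathcal F)>\rho$. By Theorem 1(iv), it is ineffective exactly when $|\mathcal F|\le n-2$. Theorem 2(iii) is therefore guaranteed to remove at least $n-4$ scenarios.

## 6 Conclusion and Future Research

We determined exactly which sets of scenarios in finite convex DRO-W can be classified from the worst-case expected problem alone, and gave $O(n^2)$-time conditions that classify them. Given rational polyhedral first-order data, we also obtained guarantees for removing scenarios jointly. For fixed $d$, the approximation threshold for the excess is $\ln n$ unless P = NP. Under the conditions of Theorem 2(iii), the largest ineffective set can be approached to within $d+1$ scenarios.

Several questions remain. We have not determined the best dependence on $d$ in Theorem 2(i) and (iii). Our analysis assumes an exact optimal solution, and a version for approximate solutions would allow its use inside decomposition algorithms. A computational study and extensions to continuous supports are also left for future work.
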